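\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[]{Randomized Kaczmarz converges at a fixed angle\\ to the smallest singular vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger showed that the mean error of Randomized Kaczmarz decays most slowly along the smallest singular vector $v_n$, and proposed that the error itself generically lines up with $v_n$. We determine what a single run does. For a large $m\times n$ matrix with independent entries and $m/n\to\alpha$, the squared cosine of the angle between the error and $v_n$ is, in all but a vanishing fraction of the iterations, close to
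$$\max\left\{0,\;3-\sqrt{\alpha}-1/\sqrt{\alpha}\right\}.$$
The alignment is complete for square Gaussian matrices, the angle is $45^\circ$ for $m=4n$, and the alignment disappears when $\alpha$ reaches $6.854\dots$, the fourth power of the golden ratio. The proof rests on an upper and a lower bound for the angle that apply to deterministic matrices.
\end{abstract}

\maketitle

\section{Introduction}
Consider a consistent system $Ax=b$, where $A\in\mathbb{R}^{m\times n}$ has rank $n\ge2$, nonzero rows $a_1,\dots,a_m$, singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular vectors $v_1,\dots,v_n$. The randomized version of the method of Kaczmarz \cite{kac} draws an index $i$ with probability $\|a_i\|^2/\|A\|_F^2$ and projects onto the solutions of that equation,
$$x_{k+1}=x_k+\frac{b_i-\ip{a_i}{x_k}}{\|a_i\|^2}a_i.$$
Strohmer \& Vershynin \cite{strohmer} proved that
$$\E\|x_k-x\|^2\le(1-\mu)^k\|x_0-x\|^2,\qquad\text{where}\qquad\mu=\frac{\sigma_n^2}{\|A\|_F^2}.$$
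Much of the later work also concerns the size of the error or the residual, see for example \cite{chen,der,jiao}. Steinerberger \cite{stein} turned to the \emph{direction}
$$u_k=\frac{x_k-x}{\|x_k-x\|}.$$
He found the identity
$$\E\ip{x_k-x}{v_\ell}=\left(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\right)^k\ip{x_0-x}{v_\ell},$$
inferred that $u_k$ should generically approach $\pm v_n$, and suggested using the method to find vectors with a small Rayleigh quotient. The identity has since been extended to a method with momentum \cite{ald}; for the directional bias of stochastic gradient descent see \cite{wu}.

An identity for the mean cannot decide the matter. It describes a component of size $(1-\mu)^k$, while the Strohmer--Vershynin bound leaves room for fluctuations of size $(1-\mu)^{k/2}$. Literal convergence is also impossible: $u_k$ is orthogonal to the row that was just used, so a limit would lie in the kernel of $A$. The question is where $u_k$ spends most of its time.

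\section{Results}
\subsection{Summary}
Write $\hat a_i=a_i/\|a_i\|$. The answer is governed by the numbers
$$\theta_i=\sum_{\ell<n}\frac{\sigma_n^2}{\sigma_\ell^2-\sigma_n^2}\ip{\hat a_i}{v_\ell}^2,\qquad 1\le i\le m.$$
\begin{enumerate}
\item \S2.2: for random matrices all the $\theta_i$ are close to $\sqrt{m/n}+\sqrt{n/m}-2$. Most of the time $\ip{u_k}{v_n}^2$ is close to $1-\theta_i$ if this is positive, and close to $0$ otherwise.
\item \S2.3: for a deterministic matrix, the time average of $\ip{u_k}{v_n}^2$ is at least $1-\max_i\theta_i$, up to an explicit error.
\item \S2.4: a bound in the other direction holds as soon as $v_n$ is nearly orthogonal to every row. It also applies to groups of small singular vectors.
\item \S2.5: for random matrices with partial alignment we find the distribution of the error over the whole spectrum. The mean square of the Rayleigh quotient is $2\sigma_n^2$, whatever the aspect ratio.
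\end{enumerate}
Expectations and almost sure statements refer to the choice of rows, with $A$ fixed, unless we say otherwise. We write $t_+=\max\{t,0\}$.

\subsection{A Phase Transition}
We call $A$ a \emph{random matrix of aspect ratio} $\alpha$ if $m/n\to\alpha$ as $n\to\infty$ and the entries are independent copies of a fixed symmetric sub-Gaussian random variable that has variance $1$ and a density. We call $x_0$ \emph{admissible} if $x_0-x$ is not a multiple of a row. Set
$$q_\alpha=\left(3-\sqrt\alpha-\frac1{\sqrt\alpha}\right)_+ .$$

\begin{theorem}
Let $A$ be a random matrix of aspect ratio $\alpha\in(1,\infty)$, let $1\le d=o(n)$ and let
$$\Delta_k=\left|\ip{u_k}{v_n}^2-q_\alpha\right|+\sum_{n-d<\ell<n}\ip{u_k}{v_\ell}^2 .$$
For each $\delta>0$, with probability tending to $1$, the matrix $A$ has the following property. For every admissible $x_0$,
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\Delta_k\le\delta\quad\text{almost surely,}$$
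and $\frac1K\sum_{k<K}\E\Delta_k\le\delta$ for all $K\ge n^{5/3+\delta}$. The almost sure statement also holds for square Gaussian matrices, with $q_1=1$.
\end{theorem}

For $\alpha\ge1$ we have $q_\alpha>0$ exactly when
$$\alpha<\alpha_*=\left(\frac{1+\sqrt5}{2}\right)^4=6.854\dots$$
The prediction of \cite{stein} is therefore correct for square Gaussian matrices. For $1<\alpha<\alpha_*$ the single vector $v_n$ carries a fixed share of the error and the next $o(n)$ singular vectors carry none, although $\sigma_{n-1}/\sigma_n-1$ is only of order $n^{-2/3}$. For $\alpha\ge\alpha_*$ the error is asymptotically orthogonal to the span of the $o(n)$ smallest singular vectors.

Here is a heuristic explanation. Suppose that the error $y$ decays like $e^{-\mu k}$. The randomness of a step then injects squared length $2\mu\|y\|^2$ along the chosen row. A share $\ip{\hat a_i}{v_\ell}^2$ of this lands on $v_\ell$, where it is damped at the relative rate $2\mu(\sigma_\ell^2/\sigma_n^2-1)$. In equilibrium $v_1,\dots,v_{n-1}$ hold the fraction $\theta_i$ of the error, and any excess has to sit on $v_n$. This is the mechanism of condensation known from the spherical model \cite{berlin} and from Kingman's model of selection and mutation \cite{kingman}.

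The closest earlier work is by Paquette, Lee, Pedregosa \& Paquette \cite{plpp}, see also \cite{ppap}. They describe the residual of stochastic gradient descent by a Volterra equation in the limit $n\to\infty$ with $k/n$ bounded. The decay rate of its solution changes form at the step size $2/(\sqrt r(r-\sqrt r+1))$, where $r=1/\alpha$. This equals the Kaczmarz step size $1/r$ at $\alpha=\alpha_*$, so the number $\alpha_*$ is implicit in their work. Their limit does not distinguish $v_n$ from its neighbors, which takes about $n^{5/3}$ steps (see \S2.3). In Theorem 1 the number of steps tends to infinity first.

\subsection{A Criterion for Alignment}
Now let $A$ be deterministic with $\sigma_n<\sigma_{n-1}$, and put
$$\eps=\max_i\ip{\hat a_i}{v_n}^2,\qquad\gamma=1-\frac{\sigma_n^2}{\sigma_{n-1}^2},\qquad
\kappa=\frac{1}{\eps\sigma_1^2}\min_j\sum_{i=1}^m\ip{a_i}{v_n}^2\ip{\hat a_i}{\hat a_j}^2 .$$
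All three lie in $[0,1]$. The last one measures whether every row interacts with the rows that see $v_n$. In Theorems 2 and 3, a summand is taken to be $0$ if $x_k=x$.

\begin{theorem}
Suppose that $\theta_i\le\theta<1$ for all $i$. There is a constant $C$, depending only on $\theta$, such that with $\Lambda=C\kappa^{-C}\gamma^{-1}\log(e/\eps)$ we have, for every $x_0$ and $K\ge1$,
$$\frac1K\sum_{k<K}\E\left(1-\ip{u_k}{v_n}^2\right)\le\theta+\sqrt{\eps\Lambda}+\frac{\Lambda}{\mu K}.$$
Moreover, almost surely,
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\left(1-\ip{u_k}{v_n}^2\right)\le\theta+\sqrt{\eps\Lambda}.$$
\end{theorem}

The singular value $\sigma_n$ need not be small compared to the others. For random matrices with $\alpha>1$ we have $\eps=n^{-1+o(1)}$, $\gamma=n^{-2/3+o(1)}$ and $\kappa=n^{-o(1)}$, so it matters that the error depends on the ratio $\eps/\gamma$. The resulting time scale $\Lambda/\mu=n^{5/3+o(1)}$ is sharp.

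\begin{proposition}
Let $A$ be a random matrix of aspect ratio $\alpha\in(1,\alpha_*)$, let $x_0=x+v_{n-1}$ and let $K=\lfloor n^{5/3-\delta}\rfloor$ with $0<\delta<1$. Then $\frac1K\sum_{k<K}\E\ip{u_k}{v_n}^2\to0$ in probability.
\end{proposition}

\subsection{An Obstruction to Alignment}
Let $V\neq\{0\}$ be spanned by singular vectors $v_\ell$ with $\sigma_\ell\le2\sigma_n$. Let $\pi_V$ be the orthogonal projection onto $V$, and put
$$\eps_V=\max_i\|\pi_V\hat a_i\|^2,\qquad
\theta_-(T)=2\int_0^T\min_i\sum_{\ell=1}^ne^{-2s(\sigma_\ell^2/\sigma_n^2-1)}\ip{\hat a_i}{v_\ell}^2\,ds .$$
For a single row, with $T=\infty$ and the term $\ell=n$ left out, this expression is $\theta_i$.

\begin{theorem}
There is a universal constant $C$ such that for every $A$, every $V$ as above with $\eps_V<1$, every $T\ge1$ and every $x_0$, almost surely,
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\Big(\|\pi_Vu_k\|^2-(1-\theta_-(T))_+\Big)_+\le C\sqrt{\frac{T}{\log(1/\eps_V)}} .$$
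The expectation of the average obeys the same bound for all $K\ge\mu^{-1}\log^2(1/\eps_V)$.
\end{theorem}

The right-hand side does not involve the dimension, the condition number or a spectral gap. The difficulty is that a second moment may be carried by rare runs, so we have to show that the fluctuations are present in a typical run. Theorems 2 and 3 meet when all rows see the spectrum in the same way, as they do in Theorem 1. For matrices with rows of very different kinds they leave an interval.

\subsection{The Rayleigh Quotient}
We can also locate the part of the error that is not on $v_n$. Let $\lambda_\pm=(1\pm\alpha^{-1/2})^2$.

\begin{theorem}
Let $A$ be a random matrix of aspect ratio $\alpha\in(1,\alpha_*)$, let $f:\mathbb{R}\to\mathbb{R}$ be continuous and let $\delta>0$. With probability tending to $1$, the matrix $A$ is such that for every admissible $x_0$, almost surely, all limit points of
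$$\frac1K\sum_{k<K}\sum_{\ell=1}^nf\Big(\frac{\sigma_\ell^2}{m}\Big)\ip{u_k}{v_\ell}^2$$
as $K\to\infty$ lie within $\delta$ of
$$q_\alpha f(\lambda_-)+\frac{\alpha\lambda_-}{2\pi}\int_{\lambda_-}^{\lambda_+}f(\lambda)\sqrt{\frac{\lambda_+-\lambda}{\lambda-\lambda_-}}\,d\lambda .$$
\end{theorem}

For $f(\lambda)=\lambda$ this value is $2\lambda_-$. If one solves $Ax=0$ as proposed in \cite{stein}, the quotient $\|Ax_k\|/\|x_k\|$ therefore has root mean square $(\sqrt2+o(1))\sigma_n$ throughout the range $1<\alpha<\alpha_*$.

\section{Proofs}
\subsection{Reduction to continuous time}
Let $a$ be the random vector that equals $\hat a_i$ with probability $\|a_i\|^2/\|A\|_F^2$, and let $\E_a$ denote the average over $a$. A step maps the error $y$ to $Py$, where $P=I-aa^T$. The matrix $\Sigma=\E_aaa^T=A^TA/\|A\|_F^2$ has smallest eigenvalue $\mu=\E_a\ip{a}{v_n}^2\le\eps$.

We perform the steps at the arrival times of a Poisson process of rate $1$ and write $y_t$ for the error at time $t$. The generator $\LL f(y)=\E_af(Py)-f(y)$ acts on the quadratic form of a symmetric matrix $F$ by
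\begin{equation}\label{gen}
\LL\ip{y}{Fy}=-2\ip{\Sigma y}{Fy}+\E_a\ip{a}{Fa}\ip{a}{y}^2 .
\end{equation}
Sums over $s$ run over arrival times, and $a(s)$ is the unit row used at time $s$. For predictable $\phi$ we write
$$\int_0^t\phi_s(a)\,d\tilde N=\sum_{s\le t}\phi_s(a(s))-\int_0^t\E_a\phi_s(a)\,ds .$$
This is a martingale with second moment $\int_0^t\E\,\E_a\|\phi_s(a)\|^2ds$. By variation of constants,
\begin{equation}\label{duh}
y_t=e^{-t\Sigma}y_0-\int_0^t\ip{a}{y_{s-}}\,e^{-(t-s)\Sigma}a\,d\tilde N .
\end{equation}
The numbers $r_s=\ip{a(s)}{y_{s-}}$ satisfy $\sum_sr_s^2\le\|y_0\|^2$ by Pythagoras, and so
\begin{equation}\label{proj}
\E\|\pi_Vy_t-e^{-t\Sigma}\pi_Vy_0\|^2\le\eps_V\|y_0\|^2 .
\end{equation}

\begin{lemma}
Let $f:\mathbb{R}^n\to[0,1]$ be measurable. Then $\frac1K\sum_{k<K}\E f(x_k-x)$ and $\frac1K\int_0^K\E f(y_t)\,dt$ differ by at most $K^{-1/2}$.

Suppose that $\frac1L\int_0^L\E f(y_t)\,dt\le\delta$ for every $y_0$ in a set that the process cannot leave. Then, for these $y_0$, the same bound holds for all integer multiples of $L$, and $\limsup_K\frac1K\sum_{k<K}f(x_k-x)\le\delta$ almost surely.
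\end{lemma}
\begin{proof}
Let $t_k$ be the $k$-th arrival time and $t_0=0$. Then
$$\int_0^{t_K}f(y_t)\,dt=\sum_{k<K}(t_{k+1}-t_k)f(x_k-x),$$
and the increments are standard exponential variables independent of the rows. The first claim follows from $\E|t_K-K|\le\sqrt K$. By the Markov property, the average over $[jL,(j+1)L]$ has conditional expectation at most $\delta$ given the past. The strong law for martingales, applied to these averages and to $\sum_k(t_{k+1}-t_k-1)f(x_k-x)$, gives the rest, because $t_K/K\to1$.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
We deduce the result from Theorems 2 and 3. In this proof, probabilities refer to $A$ and limits are in probability.

\emph{The method does not terminate.} The minors of order $n-1$ of a product of matrices $\|a_i\|^2I-a_ia_i^T$ are polynomials in the entries of $A$, and they do not all vanish when the rows coincide. With probability $1$, every such product therefore has rank $n-1$, and its kernel is spanned by the first row used. All iterates from an admissible starting point are then admissible, and in particular different from $x$.

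\emph{Input from random matrix theory.} Let $\alpha>1$ and $\lambda_\ell=\sigma_\ell^2/m$. The entries of the left singular vectors are $U_{i\ell}=\ip{a_i}{v_\ell}/\sigma_\ell$. Let $\nu$ be the probability measure
$$d\nu=\frac{\alpha}{2\pi}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\,d\lambda\qquad\text{on }[\lambda_-,\lambda_+],$$
so that $d\nu/\lambda$ is the Marchenko--Pastur law. For finite $n$ we read $\alpha$ as $m/n$ in $\nu$ and $\lambda_\pm$. Define $\lambda_\ell^*$ by $\int_{\lambda_\ell^*}^{\lambda_+}d\nu/\lambda=\ell/n$, with $\lambda_n^*=\lambda_-$. For each fixed small $\eta>0$, the following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] $|\lambda_\ell-\lambda_\ell^*|\le n^{-2/3+\eta}$ and $U_{i\ell}^2\le n^{-1+\eta}$ for all $i$ and $\ell$.
\item[(b)] For deterministic $z$ with $|z|$ bounded above and below and $\operatorname{Im}z\ge n^{-1/5}$, uniformly in $i$,
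$$\sum_\ell\frac{\lambda_\ell U_{i\ell}^2}{\lambda_\ell-z}=1+z\,(AA^T/m-z)^{-1}_{ii}=\frac nm\int\frac{d\nu}{\lambda-z}+o(1).$$
\item[(c)] $n^{-2/3-\eta}\le\lambda_{n-1}-\lambda_n\le n^{-2/3+\eta}$.
\end{enumerate}
Items (a) and (b) are rigidity, delocalization and the local Marchenko--Pastur law \cite{bekyy}. Item (c) holds because the smallest eigenvalues, on the scale $n^{-2/3}$, converge to the Airy point process of the orthogonal ensemble \cite{fs}, which is simple. Standard concentration also gives $\|a_i\|^2=(1+o(1))n$ and $\|\hat a_i\|_\infty\le n^{-1/3}$ for all $i$.

It follows that $\mu\asymp1/n$, $\gamma\ge cn^{-2/3-\eta}$ and $\ip{\hat a_i}{v_\ell}^2\le Cn^{-1+\eta}$ for all $i,\ell$. By (b), the measures $\nu_i=\sum_\ell\ip{\hat a_i}{v_\ell}^2\delta_{\lambda_\ell}$ have the same Stieltjes transform as $\nu$ up to $o(1)$. Taking $z$ fixed shows that
\begin{equation}\label{weak}
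\max_i\Big|\int g\,d\nu_i-\int g\,d\nu\Big|\to0\qquad\text{for every continuous }g .
\end{equation}

\emph{The numbers $\theta_i$.} By (a), $\lambda_{n-j}-\lambda_n\ge c(j/n)^{2/3}$ for $j\ge n^{2\eta}$. Using (c) for smaller $j$, we get
$$\sum_{1\le j<n^{0.9}}\frac{\ip{\hat a_i}{v_{n-j}}^2}{\lambda_{n-j}-\lambda_n}\le Cn^{-1/3+4\eta}+Cn^{-1/30+\eta}\to0 .$$
Take $z=\lambda_-+\mathrm{i}n^{-1/5}$. Since $\lambda_\ell-\lambda_n\le2|\lambda_\ell-z|$, the same indices contribute $o(1)$ to $\int d\nu_i/(\lambda-z)$, and so does $j=0$. For $j\ge n^{0.9}$ we have $\lambda_{n-j}-z=(1+o(1))(\lambda_{n-j}-\lambda_n)$. Hence, uniformly in $i$,
\begin{equation}\label{theta}
\theta_i\to\lambda_-\int\frac{d\nu}{\lambda-\lambda_-}=\lambda_-\cdot\frac{\alpha}{2\pi}\cdot\frac\pi2(\lambda_+-\lambda_-)=\sqrt\alpha+\frac1{\sqrt\alpha}-2 .
\end{equation}
By \eqref{weak}, for fixed $T$,
$$\theta_-(T)\to\lambda_-\int\frac{1-e^{-2T(\lambda/\lambda_--1)}}{\lambda-\lambda_-}\,d\nu,$$
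and this increases to the value in \eqref{theta} as $T\to\infty$.

\emph{The number $\kappa$.} We have $\eps\le2\sigma_n^2n^{-2+\eta}$ and $\sigma_1^2\le Cn$, so
$$\kappa\ge cn^{1-\eta}\min_j\sum_iU_{in}^2\ip{\hat a_i}{\hat a_j}^2 .$$
Given $a_j$, the events $|\ip{a_i}{\hat a_j}|\le n^{-2\eta}$, $i\ne j$, are independent. Each has probability at most $Cn^{-2\eta}$ by the Berry--Esseen theorem. By Chernoff's bound, at most $Cn^{1-2\eta}$ of them occur, simultaneously for all $j$. These indices contribute at most $Cn^{-\eta}$ to $\sum_iU_{in}^2=1$. Therefore $\kappa\ge cn^{-5\eta}$.

\emph{Conclusion.} Let $V$ be spanned by the last $d$ singular vectors. Then $\lambda_{n-d+1}\to\lambda_-$, and $\mu\le\eps_V\to0$ by \eqref{weak}. Since $\ip{u_k}{v_n}^2\le\|\pi_Vu_k\|^2$,
\begin{equation}\label{split}
\Delta_k\le3\left(\|\pi_Vu_k\|^2-q_\alpha\right)_++2\left(q_\alpha-\ip{u_k}{v_n}^2\right).
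\end{equation}
Theorem 3, with $T$ large and fixed, bounds the average of the first term by $\delta/2$, in both of the senses required. The second term is nonpositive if $q_\alpha=0$. Otherwise we apply Theorem 2 with a fixed $\theta<1$ slightly larger than $1-q_\alpha$. We have $\Lambda\le n^{2/3+C\eta}$ with $C$ independent of $\eta$. For small $\eta$ it follows that $\eps\Lambda\to0$ and $\Lambda/(\mu n^{5/3+\delta})\to0$. The average of the second term is then also at most $\delta/2$.

\emph{Square Gaussian matrices.} The first term in \eqref{split} vanishes. The matrix $(U_{i\ell})$ is Haar distributed, so $U_{i\ell}^2\le n^{-1+\eta}$ and the bounds on $\eps$ and $\kappa$ remain valid. The numbers $s_\ell=\sigma_\ell^2$ have a joint density $\varrho$ proportional to $\prod_\ell s_\ell^{-1/2}e^{-s_\ell/2}\prod_{j<\ell}(s_j-s_\ell)$. The identity $\int\partial_{s_n}(s_n\varrho)=0$ shows that $\sum_{\ell<n}s_n/(s_\ell-s_n)$ has mean at most $1/2$, so $1/\gamma$ has mean at most $3/2$. Finally $\theta_i\le\sigma_n^2/(\gamma\|a_i\|^2)\to0$, because $\sigma_n^2=o(n)$ by the Marchenko--Pastur law. Theorem 2 applies with any fixed $\theta\in(0,1)$, and $\eps\Lambda\to0$.
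\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Put $q=1-\theta$. Constants depend only on $\theta$. We may assume $\eps\Lambda\le1$, since otherwise there is nothing to prove. Let $z_t=e^{\mu t}y_t$ and $\LL_*=\LL+2\mu$, so that $\frac{d}{dt}\E F(z_t)=\E\LL_*F(z_t)$ for every quadratic form $F$. Define
$$X=\ip{y}{v_n},\quad R=\ip{y}{\Sigma y},\quad\Gamma=\sum_{\ell<n}\frac{\sigma_n^2}{\sigma_\ell^2-\sigma_n^2}\ip{y}{v_\ell}^2,\quad Q=\Gamma+\|y\|^2,$$
and $B=\E_a\ip{a}{v_n}^2aa^T$. Then $B\preceq\eps\Sigma$, $\Gamma(\hat a_i)=\theta_i$ and $\|y\|^2\le Q\le\|y\|^2/\gamma$. Formula \eqref{gen} gives
$$\LL_*X^2=\ip{y}{By},\qquad\LL_*\|y\|^2=2\mu\|y\|^2-R,\qquad\LL_*\Gamma\le\theta R-2\mu(\|y\|^2-X^2).$$
Consequently
\begin{align}
\LL_*(\Gamma+\theta\|y\|^2)&\le2\mu\,(X^2-q\|y\|^2),\label{bal}\\
\LL_*Q&\le2\mu X^2-qR\le2\mu X^2-q\gamma\mu Q .\label{Q}
\end{align}

\emph{Step 1: a moment above the second.} Let $\Phi=X^2+2\eps Q/q$. By \eqref{Q},
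$$\LL_*\Phi\le(4\eps\mu/q)\Phi-\eps R .$$
The function $\sqrt\Phi$ is a norm and $\Phi(a)\le5\eps/q$. A step thus changes $\sqrt\Phi$ by at most $|\ip{a}{y}|\sqrt{5\eps/q}$, which is at most $2\sqrt{\Phi(y)}$. Therefore
$$\E_a(\Phi(Py)-\Phi(y))^2\le80\,\eps R\,\Phi/q .$$
Let $p=1+q/80$. For $h\ge-1$, concavity gives
$$(1+h)^p\le(1+h)(1+(p-1)h)=1+ph+(p-1)h^2 .$$
It follows that $\LL\Phi^p\le p\Phi^{p-1}\LL\Phi+\eps R\,\Phi^{p-1}\le p(4\eps\mu/q-2\mu)\Phi^p$, and hence
\begin{equation}\label{mom}
\E\Phi(z_t)\le\left(\E\Phi(z_t)^p\right)^{1/p}\le e^{4\eps\mu t/q}\,\Phi(y_0).
\end{equation}

\emph{Step 2: starting near $v_n$.} Let $f=1-X^2/\|y\|^2$, with $f(0)=0$. We claim that if $Q(y_0)\le WX(y_0)^2$, then for all $T>0$
\begin{equation}\label{good}
\frac\mu T\int_0^{T/\mu}\E f(y_t)\,dt\le\theta+C\eps T+\frac WT .
\end{equation}
We may assume $X(y_0)=1$ and $W\le T\le1/\eps$. For $t\le T/\mu$ we have $\E X(z_t)=1$, and $\E X(z_t)^2\le1+C\eps T$ by \eqref{mom}. Integrating \eqref{bal} shows that the time average of $q\,\E\|z_t\|^2$ is at most $1+C\eps T+W/T$. Expanding $(X/\|y\|-q\|y\|)^2\ge0$ gives $f\le1-2qX+q^2\|y\|^2$. Evaluating this at $z_t$ and averaging proves \eqref{good}.

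\emph{Step 3: every error feeds $v_n$.} Define a quadratic form $J$ by
$$J(y_0)=\ip{y_0}{Dy_0}=\int_0^\infty\E\ip{y_t}{By_t}\,dt .$$
Then $\LL J=-\ip{y}{By}$. We claim that
\begin{equation}\label{J}
\kappa'\eps\|y\|^2\le J(y)\le\eps\|y\|^2,\qquad\kappa'=\kappa^{3/2}/3 .
\end{equation}
The upper bound follows from $B\preceq\eps\Sigma$ and $\LL\|y\|^2=-R$. For the lower bound let $j_0=\min_iJ(\hat a_i)$. By \eqref{gen}, $\Sigma D+D\Sigma=B+\E_aJ(a)aa^T\succeq B+j_0\Sigma$, so
$$D\succeq\int_0^\infty e^{-t\Sigma}Be^{-t\Sigma}\,dt+\frac{j_0}2I .$$
The definition of $\kappa$ says that $\ip{\hat a_i}{B\hat a_i}\ge\kappa\eps\|\Sigma\|$. Since $\|B\|\le\eps\|\Sigma\|$,
$$\|B^{1/2}e^{-t\Sigma}\hat a_i\|\ge\sqrt{\eps\|\Sigma\|}\,\left(\sqrt\kappa-t\|\Sigma\|\right)_+ .$$
The square of the right-hand side has integral $\kappa'\eps$. Thus $j_0\ge\kappa'\eps+j_0/2$, and $D\succeq\kappa'\eps I$.

\emph{Step 4: getting near $v_n$.} Let $y_0\neq0$ be arbitrary, scaled so that $\Phi(y_0)=1$, and let $t_1=\log(e/\eps)/(q\gamma\mu)$. If the constant in $\Lambda$ is large enough, then $\eps\Lambda\le1$ implies
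$$4\eps\mu t_1/q\le1\qquad\text{and}\qquad7\eps/(q\gamma)\le\kappa'q/8 .$$
In particular, the right-hand side of \eqref{mom} is at most $3$ on $[0,t_1]$. By \eqref{Q},
\begin{equation}\label{Qt}
\E Q(z_{t_1})\le\eps Q(y_0)+\frac6{q\gamma}\le\frac7{q\gamma}.
\end{equation}
Next, $\LL_*(X^2+J)=2\mu J$, and Jensen's inequality gives
$$2\mu\int_0^{t_1}\E\|z_t\|^2dt\ge2\mu\int_0^{t_1}\|e^{-t(\Sigma-\mu)}y_0\|^2dt\ge\frac12\Gamma(y_0).$$
Together with \eqref{J}, this yields
$$\E(X^2+J)(z_{t_1})\ge X(y_0)^2+\tfrac12\kappa'\eps\,Q(y_0)\ge\kappa'q/4 .$$
By \eqref{J} and \eqref{Qt} we have $\E J(z_{t_1})\le\kappa'q/8$, so $\E X(z_{t_1})^2\ge\kappa'q/8$. H\"older's inequality and \eqref{mom} now give
$$\mathbb{P}\left(X(z_{t_1})^2\ge\kappa'q/16\right)\ge(\kappa'q/48)^{p/(p-1)}=:2c_0 .$$
By \eqref{Qt}, $Q(z_{t_1})$ exceeds $7/(q\gamma c_0)$ with probability at most $c_0$. So with probability at least $c_0$ the vector $y_{t_1}$ lies in the cone
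$$\{Q\le WX^2\},\qquad W=\frac{112}{q^2\gamma\kappa'c_0}.$$
Since $y_0$ was arbitrary, the expected time to reach this cone is at most $t_1/c_0$.

\emph{Conclusion.} Apply \eqref{good} from the hitting time on. For every $y_0$ and $T>0$,
$$\frac\mu T\int_0^{T/\mu}\E f(y_t)\,dt\le\theta+C\eps T+\frac{\Lambda_0}T,$$
where $\Lambda_0=W+\mu t_1/c_0\le C\kappa^{-C}\gamma^{-1}\log(e/\eps)$. The choice $T=T_*=\sqrt{\Lambda_0/\eps}$ and Lemma 1 give the almost sure bound. For given $K$ we take $T=\mu K/\lceil\mu K/T_*\rceil$, so that $K$ is a multiple of $T/\mu$, $T\le T_*$ and $1/T\le1/T_*+1/(\mu K)$. Lemma 1 and $K^{-1/2}\le\eps+1/(\mu K)$ finish the proof.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
We use the estimates of \S3.2 with a small $\eta<\delta$, and the notation of \S3.3. Let $t\le K$. We have $\eps\mu t\to0$ and $\Phi(v_{n-1})=2\eps/(q\gamma)\to0$, so $\E X(z_t)^2\to0$ by \eqref{mom}. By \eqref{duh} and (c), the mean of $\ip{z_t}{v_{n-1}}$ tends to $1$. By \eqref{duh} and \eqref{Q}, its variance is at most
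$$Cn^{-1+\eta}\int_0^t\E R(z_s)\,ds\le Cn^{-1+\eta}\left(\gamma^{-1}+\mu t\right)\to0 .$$
Thus $X(z_t)^2/\|z_t\|^2\to0$ in probability, uniformly for $t\le K$. Now apply Lemma 1.
\end{proof}

\subsection{Proof of Theorem 3}
In this section $\pi=\pi_V$, $\eps=\eps_V$, and all constants are universal. Let $M_{s,t}$ be the product of the projections applied during $(s,t]$, and put
$$\Omega_t=\E M_{0,t}^TM_{0,t},\qquad\omega_t(a)=\ip{a}{\Omega_ta},\qquad\beta(t)=\min_i\omega_t(\hat a_i).$$
Then $0\prec\Omega_t\preceq I$, and $\beta$ is Lipschitz and nonincreasing with $\beta(0)=1$. By \eqref{gen},
\begin{equation}\label{ode}
\Omega_t'=\E_aP\Omega_tP-\Omega_t=-\Sigma\Omega_t-\Omega_t\Sigma+\E_a\omega_t(a)aa^T .
\end{equation}
The main step is a lower bound on the length of the error in a typical run.

\begin{lemma}
Let $\|y_0\|=1$, $t>0$ and $\bar y_s=e^{-s\Sigma}\pi y_0$. Then
$$\E\left(\|\bar y_t\|^2+\mathcal{I}-\|y_t\|^2\right)_+\le C\eps^{1/18},\qquad\text{where}\quad\mathcal{I}=\int_0^t\beta(t-s)\ip{\bar y_s}{\Sigma\bar y_s}\,ds .$$
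\end{lemma}

\begin{proof}
We build a vector $w_t$ from the fluctuations caused by $\bar y$, and test $y_t$ against $\bar y_t+w_t$. All sums run over the arrival times in $(0,t]$.

\emph{Step 1: the test vector.} Let
$$g_s(a)=\frac{\beta(t-s)}{\omega_{t-s}(a)}\ip{a}{\bar y_s},\qquad\text{so that}\qquad|g_s|\le\sqrt\eps,\quad\int_0^t\E_ag_s^2\,ds\le\frac12 .$$
Start from $w_0=0$. Between arrivals let $w'=\E_ag_s(a)a$. At an arrival with row $a$, let $w$ jump by $-\rho_s(a)a$, where $\rho_s(a)=\ip{a}{w_{s-}}+g_s(a)$; that is, $w\mapsto Pw-g_s(a)a$. This process has moments of all orders and drift $-\Sigma w$, and
\begin{equation}\label{w}
w_s=-\int_0^s\rho_\tau(a)\,e^{-(s-\tau)\Sigma}a\,d\tilde N .
\end{equation}
We abbreviate $\rho_s(a(s))$ to $\rho_s$. Let
$$h_s=\int_s^t\beta(t-\tau)\,\Sigma e^{-2(\tau-s)\Sigma}\,\bar y_s\,d\tau .$$
Then $h_s\in V$, $\|h_s\|\le1/2$ and $h_s'=\Sigma h_s-\E_ag_s(a)\omega_{t-s}(a)a$.

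By \eqref{ode}, the drift of $\ip{y_s}{\Omega_{t-s}w_s}$ is $\E_ag_s\omega_{t-s}\ip{a}{y_s}$, and the drift of $\ip{w_s}{\Omega_{t-s}w_s}$ is $2\E_ag_s\omega_{t-s}\ip{a}{w_s}+\E_ag_s^2\omega_{t-s}$. With $\hat w_s=\Omega_{t-s}w_s+h_s$, the processes
$$Y_s=\ip{y_s}{\hat w_s},\qquad Z_s=\ip{w_s}{\Omega_{t-s}w_s}+2\ip{w_s}{h_s}+\int_s^t\E_ag_\tau^2\omega_{t-\tau}\,d\tau$$
are therefore martingales. Their initial and final values are
$$Y_0=\mathcal{I},\qquad Y_t=\ip{y_t}{w_t},\qquad Z_0\le\mathcal{I}\le\tfrac12,\qquad Z_t=\|w_t\|^2 .$$
Put $\zeta_s=\ip{a(s)}{\hat w_s}$ and $\chi_s=\ip{a(s)}{\Omega_{t-s}y_{s-}}$. The jumps of the two martingales are
\begin{equation}\label{jumps}
Y_s-Y_{s-}=-r_s\zeta_s-\rho_s\chi_s,\qquad Z_s-Z_{s-}=-2\rho_s\zeta_s-\rho_s^2\,\omega_{t-s}(a(s)).
\end{equation}

\emph{Step 2: sums of squares.} For every vector $\xi$,
\begin{equation}\label{half}
\int_0^\infty\E_a\ip{a}{e^{-\tau\Sigma}\xi}^2\,d\tau=\tfrac12\|\xi\|^2 .
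\end{equation}
Since $\E w_s=0$, equations \eqref{w} and \eqref{half} give $\E\sum\rho_s^2\le\frac12+\frac12\E\sum\rho_s^2$. Hence $\E\sum\rho_s^2\le1$, and then $\E\|\pi w_t\|^2\le\eps$ by \eqref{w}.

Applying the projections in reverse order and using Pythagoras gives, on every path and for every $\xi$,
$$\sum_s\ip{a(s)}{M_{s,t}^T\xi}^2\le\|\xi\|^2 .$$
Given the history up to and including an arrival time $s$, the conditional expectation of $M_{s,t}^Ty_t$ is $\Omega_{t-s}y_s$. That of $M_{s,t}^Tw_t$ is $\hat w_s$, because $Y$ remains a martingale when $y$ is restarted at time $s$ from any vector. Taking $\xi=w_t$ and $\xi=y_t$ and using Jensen's inequality, we get
$$\E\sum\zeta_s^2\le\tfrac12,\qquad\E\sum\ip{a(s)}{\Omega_{t-s}y_s}^2\le1 .$$
The last inner product differs from $\chi_s$ by at most $|r_s|$, so $\E\sum\chi_s^2\le4$. Since $\E y_s=e^{-s\Sigma}y_0$, Jensen's inequality also gives
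\begin{equation}\label{four}
\int_0^t\E_a\ip{a}{\Omega_{t-s}e^{-s\Sigma}y_0}^2\,ds\le4 .
\end{equation}
This holds for every $t$ and every unit vector $y_0$.

\emph{Step 3: the jumps are small.} The factor $1/2$ in \eqref{half} leaves room to raise the exponent above $2$, a device that goes back to Meyers \cite{meyers} in the theory of elliptic equations. Let $p=9/4$. We claim that for deterministic $s$ and $\xi$ with $\|\xi\|\le1$,
\begin{equation}\label{lp}
\E|\ip{\xi}{w_s}|^p\le1.9\int_0^s\E_a\Big[k_\tau(a)^2\,\E|\rho_\tau(a)|^p\Big]d\tau,\qquad k_\tau(a)=\ip{\xi}{e^{-(s-\tau)\Sigma}a}.
\end{equation}
Let $S_\tau=\int_0^\tau k\rho\,d\tilde N$, so that $S_s=-\ip{\xi}{w_s}$. Since $|k|\le1$, Taylor's formula and Young's inequality give
\begin{align*}
|S+k\rho|^p-|S|^p-p|S|^{p-2}Sk\rho&\le\frac{p(p-1)}2\,2^{p-2}\,k^2\rho^2\max\{|S|,|\rho|\}^{p-2}\\
&\le1.7\,k^2\left(|\rho|^p+|S|^p/9\right).
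\end{align*}
The expectation of the left-hand side, integrated over $\tau$ and averaged over $a$, is $\E|S_s|^p$. We have $\E|S_\tau|^p\le\E|S_s|^p$, and $\int\E_ak^2\le1/2$ by \eqref{half}. As $1.7/(1-1.7/18)<1.9$, this proves \eqref{lp}.

Take $\xi=\hat a_i$ in \eqref{lp}, average over the rows, integrate over $s$ and use \eqref{half}. The result is
$$\E\sum|\ip{a(s)}{w_{s-}}|^p\le0.95\,\E\sum|\rho_s|^p .$$
Since $\E\sum|g_s(a(s))|^p\le\eps^{1/8}$, Minkowski's inequality yields $\E\sum|\rho_s|^p\le C\eps^{1/8}$. In the same way, the choice $\xi=\Omega_{t-s}\hat a_i$ and \eqref{four} give
$$\E\sum|\ip{a(s)}{\Omega_{t-s}w_{s-}}|^p\le7.6\,\E\sum|\rho_s|^p .$$
This inner product differs from $\zeta_s$ by at most $|\rho_s|+\sqrt\eps$, because $h_s\in V$. Consequently $\max_s(|\rho_s|+|\zeta_s|)$ has $L^p$ norm, and hence $L^2$ norm, at most $C\eps^{1/18}$.

\emph{Step 4: concentration.} The quadratic variations of $Y$ and $Z$ are the sums of their squared jumps. By \eqref{jumps}, each is at most
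$$C\max_s(|\rho_s|+|\zeta_s|)^2\sum_s\left(r_s^2+\chi_s^2+\zeta_s^2+\rho_s^2\right).$$
The Burkholder--Davis--Gundy inequality in $L^1$, the Cauchy--Schwarz inequality and Steps 2 and 3 give $\E|Y_t-Y_0|+\E|Z_t-Z_0|\le C\eps^{1/18}$. Finally, expanding $\|y_t-\bar y_t-w_t\|^2\ge0$ gives
$$\|y_t\|^2\ge\|\bar y_t\|^2+2Y_t-Z_t+2\ip{\bar y_t}{\pi y_t-\bar y_t-\pi w_t}.$$
We have $2Y_0-Z_0\ge\mathcal{I}$. The last term has $L^1$ norm at most $4\sqrt\eps$ by \eqref{proj} and Step 2.
\end{proof}

Since $\ip{\bar y_s}{\Sigma\bar y_s}\ge\mu e^{2\mu(t-s)}\|\bar y_t\|^2$, we have
\begin{equation}\label{Theta}
\mathcal{I}\ge\Theta(t)\|\bar y_t\|^2,\qquad\text{where}\quad\Theta(t)=\mu\int_0^te^{2\mu s}\beta(s)\,ds .
\end{equation}

\begin{lemma}
Let $t_0=T/\mu$ and $\vartheta=\min\{\theta_-(T),1\}$. If $0<\delta\le1$ and $t\ge3t_0/\delta$, then $1/(1+\Theta(t))\le1-\vartheta+\delta$.
\end{lemma}
\begin{proof}
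Solving \eqref{ode} by variation of constants and integrating by parts, we find for all $t\ge0$
\begin{align*}
\Omega_t&\succeq e^{-2t\Sigma}+\int_0^t\beta(s)\,\Sigma e^{-2(t-s)\Sigma}\,ds\\
&=\frac12\Big(\beta(t)I+e^{-2t\Sigma}+\int_0^t|\beta'(s)|\,e^{-2(t-s)\Sigma}\,ds\Big).
\end{align*}
Test this against the row that attains $\beta(t)$. With $\psi(s)=\min_i\ip{\hat a_i}{e^{-2s\Sigma}\hat a_i}$, we get
$$\beta(t)\ge\psi(t)+\int_0^t|\beta'(s)|\,\psi(t-s)\,ds .$$
By definition, $\theta_-(T)=2\mu\int_0^{t_0}e^{2\mu s}\psi(s)\,ds$. Hence, for every $s\ge0$,
$$\Theta(s+t_0)\ge\frac\vartheta2\Big(1+\int_0^se^{2\mu\tau}|\beta'(\tau)|\,d\tau\Big)=\vartheta\Big(1+\Theta(s)-\frac{\Theta'(s)}{2\mu}\Big).$$
It follows that $\vartheta-(1-\vartheta)\Theta(s)\le\Theta(s+t_0)-\Theta(s)+\Theta'(s)/(2\mu)$. For $t\ge3t_0/\delta$ we integrate over $0\le s\le t-t_0$. Since $\Theta$ is increasing and $T\ge1$,
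$$\vartheta-(1-\vartheta)\Theta(t)\le\frac{2t_0}{t-t_0}\Theta(t)\le\delta\,\Theta(t).$$
So $\Theta(t)\ge\vartheta/(1-\vartheta+\delta)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $\delta=30\sqrt{T/\log(1/\eps)}$; we may assume $\delta\le1$. Put $L=3t_0/\delta^2$ and
$$f(y)=\left(\frac{\|\pi y\|^2}{\|y\|^2}-(1-\vartheta)\right)_+,\qquad f(0)=0 .$$
Suppose first that $\|y_0\|=1$ and $\|\pi y_0\|^2\ge\delta$, and let $\delta L\le t\le L$. Since $\Sigma\preceq4\mu I$ on $V$, we have $\|\bar y_t\|^2\ge\delta e^{-8\mu L}\ge\delta\eps^{1/36}$. By \eqref{proj}, \eqref{Theta} and Lemma 2, the quantities
$$e_1=\left|\|\pi y_t\|^2-\|\bar y_t\|^2\right|,\qquad e_2=\left((1+\Theta(t))\|\bar y_t\|^2-\|y_t\|^2\right)_+$$
have expectation at most $C\eps^{1/18}$. They satisfy
$$\|\pi y_t\|^2\le\frac{\|y_t\|^2}{1+\Theta(t)}+e_1+e_2 .$$
If $e_1\le\|\bar y_t\|^2/2$, then $\|y_t\|^2\ge\|\bar y_t\|^2/2$, and Lemma 3 gives
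$$f(y_t)\le\delta+2(e_1+e_2)/\|\bar y_t\|^2 .$$
Otherwise this inequality holds because $f\le1$. Thus $\E f(y_t)\le\delta+C\eps^{1/36}/\delta\le C\delta$. The times $t<\delta L$ contribute at most $\delta L$, so $\int_0^L\E f(y_t)\,dt\le C\delta L$.

For a general $y_0$, we have $f\le\delta$ until the first time at which $\|\pi y_t\|^2\ge\delta\|y_t\|^2>0$. From that time on the previous case applies, by the strong Markov property. Therefore $\frac1L\int_0^L\E f(y_t)\,dt\le C\delta$ for every $y_0$, and Lemma 1 gives the almost sure statement. It also bounds the expected average by $C\delta+L/K+K^{-1/2}$, which is $O(\delta)$ for $K\ge\mu^{-1}\log^2(1/\eps)$.
\end{proof}

\subsection{Proof of Theorem 4}
\begin{proof}
By passing to subsequences, it suffices to treat a deterministic sequence of matrices along which the limits established in \S3.2 hold, together with an arbitrary sequence of admissible starting points. Let $H=A^TA/m$, so that $\Sigma=\mu H/\lambda_n$. Let $t$ be uniform on $[0,n^2]$ and independent of the run, and include $t$ in $\E$. Define a probability measure $\bar\nu$ by
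$$\int g\,d\bar\nu=\E\frac{\ip{y_t}{g(H)y_t}}{\|y_t\|^2}.$$

For $0\le s\le1/\mu$ let $z_s=e^{\mu s}y_{t+s}/\|y_t\|$, so that $\|z_s\|\le e$. The laws of $t$ and $t+s$ are within $O(1/n)$ in total variation. By Theorem 1 and Lemma 1, both $\ip{z_0}{v_n}^2$ and $\ip{z_s}{v_n}^2/\|z_s\|^2$ tend to $q_\alpha>0$ in probability. By \eqref{proj}, $\ip{z_s-z_0}{v_n}\to0$. Hence $\|z_s\|\to1$ in probability, uniformly in $s$. For every polynomial $g$ it follows that
\begin{equation}\label{stat}
\E\ip{z_s}{g(H)z_s}=\int g\,d\bar\nu+o(1).
\end{equation}
On the other hand, \eqref{gen} and \eqref{weak} give
$$\frac{\lambda_n}\mu\,\frac d{ds}\E\ip{z_s}{g(H)z_s}=-2\,\E\ip{z_s}{(H-\lambda_n)g(H)z_s}+\E\ip{z_s}{Hz_s}\int g\,d\nu+o(1).$$
We average this over $s\in[0,1/\mu]$ and apply \eqref{stat} to both sides. Every weak limit $\nu_*$ of the measures $\bar\nu$ then satisfies
$$2\int(\lambda-\lambda_-)g\,d\nu_*=\int\lambda\,d\nu_*\int g\,d\nu .$$
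The choice $g=1$ gives $\int\lambda\,d\nu_*=2\lambda_-$. Therefore $(\lambda-\lambda_-)\,d\nu_*=\lambda_-\,d\nu$. Since $\nu_*$ has mass $1$, \eqref{theta} shows that
$$d\nu_*=q_\alpha\,d\delta_{\lambda_-}+\frac{\lambda_-}{\lambda-\lambda_-}\,d\nu .$$
The starting points were arbitrary, so the convergence is uniform in them. The theorem follows from Lemma 1 with $L=n^2$, applied on the admissible set to affine rescalings of $\pm\ip{y}{f(H)y}/\|y\|^2$.
\end{proof}

\end{document}
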